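\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,fullpage,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Second-Order Convergence of Adaptive Stochastic Gradient Descents on Manifolds without Noise Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen the convergence theorem of Yang, Xu and Wu for adaptive stochastic gradient descents on manifolds by ruling out strict saddles, and sets of strict saddles with a spectral gap, on which the gradient noise is non-zero. The noise need not have any component in an unstable direction. We bound the set of exceptional initial data sharply and apply the result to weighted low-rank approximation.
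\end{abstract}

\maketitle

\section{Introduction}

\subsection{Adaptive Learning Rates and Saddle Points}
Let $M$ be an $m$-dimensional Riemannian manifold with a retraction $R$. Consider a cost function $F(x)=\EE f(x,\omega)$ on $M$, and write $g=\nabla_M f$. Given independent samples $\omega_0,\omega_1,\dots$, the adaptive stochastic gradient descent is
\begin{equation}\label{eq-alg}
x_{t+1}=R_{x_t}(-\eta_t g(x_t,\omega_t)),\qquad
\eta_t=\frac{\alpha}{S_t^{\frac12+\ve}},\qquad
S_t=\beta+\sum_{i=0}^{t-1}\|g(x_i,\omega_i)\|^2 .
\end{equation}
Li and Orabona \cite{LO} analyzed these learning rates in $\R^n$. On manifolds, Yang, Xu and Wu \cite[Theorem 2.7]{YXW} proved that, for $0<\ve\le\frac12$, all limit points are almost surely stationary, provided that $f$ has a locally $R$-Lipschitz gradient and a $\kappa$-confinement. Wu \cite{Wu} extended this to varying batches. See \cite{JWW} for the exponent $\frac12$ in $\R^n$. These theorems do not distinguish minima from saddles or maxima.

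The classical way to exclude saddles is to assume that the noise \emph{excites} the unstable directions \cite{Pem,BD}. This is done on manifolds in \cite{HKKM} and for adaptive algorithms in \cite{BBHS,GG}. For finite sums it is a serious restriction. In the experiment of \cite{YXW}, there are $278338$ samples on a manifold of dimension $894976$. So the sample gradients never span as much as a third of the tangent space.

With exact gradients, one uses a generic initial point instead. See \cite{Lee}, \cite{MB} for varying learning rates on manifolds, and \cite{AMPW} for AdaGrad. The work closest to ours is that of Qiu, Ma, Milzarek and Zhang \cite{QMMZ}, who brought this approach to stochastic recursions in $\R^n$. Without excitation, they rule out convergence to a strict saddle from almost every initial point. Their learning rates are fixed in advance, and their sample Hessians are equicontinuous near the saddles. The rates in \eqref{eq-alg} depend on the initial point and on all past samples, and the literal analogue of their theorem turns out to be false for \eqref{eq-alg}.

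\subsection{Overview and Main Contributions}
Our main result is Theorem \ref{thm-main}. The only regularity added to that of \cite{YXW} is that the mean $F$ is $C^2$ near its stationary points. The theorem covers $-\frac12<\ve\le\frac12$ and concerns saddles at which the sample gradients do not all vanish. Its conclusions are as follows.
\begin{enumerate}
\item The initial data $(x_0,\beta)$ attracted with positive probability to such saddles of index at least $k$ form a set of codimension at least $k$. The iterates are not required to converge.
\item So these saddles are avoided from almost every $x_0$, for all but countably many $\beta$. For saddles of index at least $2$, no $\beta$ is exceptional.
\item Consequently, ``stationary point'' in \cite[Theorem 2.7]{YXW} improves to ``local minimizer'' for Morse--Bott costs. For analytic costs and $\ve>\frac16$, the iterates converge to a second-order stationary point.
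\end{enumerate}
In general, the initial learning rate has to lie below a constant. For analytic finite sums, the bound already imposed in \cite{YXW} is enough for avoidance outside countably many $\beta$. Section \ref{sec-sharp} shows that any countable set of large $\beta$ can be exceptional, and that the condition on the sample gradients cannot be dropped. Section \ref{sec-app} treats weighted low-rank approximation.

The sample gradients are merely Lipschitz, so we cannot linearize along a sample path. Instead, we run two copies of \eqref{eq-alg} on the same samples and show that they are unlikely to be both trapped if their difference lies in an unstable cone. The separability of the space of events turns this estimate for pairs into a dimension bound. Several ingredients are standard: invariant cones come from stable manifold theory, the passage from cones to Lipschitz graphs from geometric measure theory \cite[Chapter 15]{Mat}, and time windows from stochastic approximation \cite{Ben,Tad,QMM}.

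\section{A Second-Order Convergence Theorem}

\subsection{Relevant Concepts}
A retraction is a map $R:TM\to M$ with $R_x(0)=x$ and $dR_x|_0=\mathrm{id}$. All random functions $f:M\times\Omega\to\R$ below are measurable in $\omega$ and differentiable in $x$. ``Locally bounded'' means bounded on $K\times\Omega$ for each compact $K\subset M$.

\begin{definition}[{\cite[Definition 2.3]{YXW}}]
Put $f_{x,\omega}=f(R_x(\ast),\omega):T_xM\to\R$. The gradient of $f$ is \emph{locally $R$-Lipschitz} if, for each compact $K$ and each $r>0$, there is a $C$ such that $\|\nabla f_{x,\omega}(v)-\nabla f_{x,\omega}(0)\|\le C\|v\|$ whenever $x\in K$, $\|v\|\le r$ and $\omega\in\Omega$.
\end{definition}

\begin{definition}
A set $K\subset M$ is \emph{$\kappa$-invariant} if $R_x(-sg(x,\omega))\in K$ for all $x\in K$, $s\in[0,\kappa]$ and $\omega\in\Omega$.
\end{definition}

If $\rho$ is a $\kappa$-confinement in the sense of \cite{YXW}, then its compact sublevel set $K_1=\{\rho\le\rho_1\}$ is $\kappa$-invariant by the proof of \cite[Lemma 2.9]{YXW}. We use nothing else about confinements.

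\begin{definition}
\begin{enumerate}[(i)]
\item A point $x$ is an \emph{interpolation point} if $g(x,\omega)=0$ for almost every $\omega$.
\item A point $x$ is \emph{second-order stationary} if $\nabla F(x)=0$ and $\Hess F(x)$ is positive semi-definite.
\item Let $1\le k\le m$. A non-empty compact set of stationary points is a \emph{$k$-saddle set} if there is a $c>0$ such that, at each of its points, $-c$ is not an eigenvalue of $\Hess F$ and at least $k$ eigenvalues, counted with multiplicity, are less than $-c$.
\item $F$ is \emph{Morse--Bott} if it is $C^2$ and its stationary set is locally a submanifold whose tangent spaces are the kernels of $\Hess F$.
\end{enumerate}
\end{definition}

In particular, a single stationary point with $k$ negative Hessian eigenvalues is a $k$-saddle set, even if it is degenerate or not isolated.

\subsection{The Convergence Theorem}

\begin{theorem}\label{thm-main}
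Assume that:
\begin{enumerate}
\item $M$ is a smooth Riemannian manifold of dimension $m$, and $R$ is a $C^2$ retraction on it.
\item The samples $\omega_0,\omega_1,\dots\in\Omega$ are independent and have a common distribution $\mu$.
\item $f$ and $\|g\|$ are locally bounded, and the gradient of $f$ is locally $R$-Lipschitz.
\item $K\subset M$ is compact and $\kappa$-invariant for some $\kappa>0$.
\item $F=\int_\Omega f(\ast,\omega)\,d\mu$ is $C^2$ near each of its stationary points in $K$.
\item $\alpha>0$ and $-\frac12<\ve\le\frac12$. Write $p=\frac12+\ve$ and $\beta_0=(\alpha/\kappa)^{1/p}$.
\end{enumerate}
For $(x_0,\beta)\in\cX:=K\times[\beta_0,\infty)$, let $\Lambda\subset K$ be the set of limit points of \eqref{eq-alg}, and let $\cG$ be the event that $\Lambda$ contains no interpolation point. Set
\[
B_k=\{(x_0,\beta)\in\cX \mid \PP(\cG\text{ occurs and }\Lambda\text{ is a $k$-saddle set})>0\}.
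\]
Then there is a $\beta_*\ge\beta_0$ such that:
\begin{enumerate}[(a)]
\item $B_k\cap\{\beta\ge\beta_*\}$ has $\sigma$-finite $(m+1-k)$-dimensional Hausdorff measure.
\item For all but countably many $\beta\ge\beta_*$, the set $\{x_0\mid (x_0,\beta)\in B_1\}$ has volume zero. For every $\beta\ge\beta_*$, the set $\{x_0\mid(x_0,\beta)\in B_2\}$ has volume zero.
\item If $(x_0,\beta)\in\cX\setminus B_1$, then the following hold almost surely on $\cG$.
\begin{itemize}
\item If $\{x_t\}$ converges, then its limit is second-order stationary.
\item If $F$ is Morse--Bott, then every limit point of $\{x_t\}$ is a local minimizer of $F$.
\item If $M$ and $F$ are real analytic and $\ve>\frac16$, then $\{x_t\}$ converges to a second-order stationary point.
\end{itemize}
\item If $\Omega$ is finite and $M$, its metric, $R$ and all $f(\ast,\omega)$ are real analytic, then the statements about $B_1$ hold with $\beta_*=\beta_0$.
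\end{enumerate}
\end{theorem}

The condition $\beta\ge\beta_0$ is the condition $\alpha/\beta^{\frac12+\ve}\le\kappa$ of \cite{YXW}. If the samples have no common stationary point in $K$, in the almost everywhere sense, then $\cG$ always occurs. The theorem makes no claim about sets of strict saddles that lack the spectral gap of a saddle set.

For the proof, we embed $M$ smoothly and isometrically in some $\R^N$ \cite{Nash}. We write $|\ast|$ for the Euclidean norm and $P_x$ for the orthogonal projection onto $T_xM$. Put $\eta(S)=\alpha S^{-p}$ and $\cF_t=\sigma(\omega_0,\dots,\omega_{t-1})$. The states $z_t=(x_t,S_t)$ form a Markov chain in $\cX$:
\[
z_{t+1}=\Phi_{\omega_t}(z_t),\qquad \Phi_\omega(x,S)=\big(R_x(-\eta(S)g(x,\omega)),\ S+|g(x,\omega)|^2\big).
\]
By dominated convergence, $\nabla F(x)=\int g(x,\omega)\,d\mu$.

\begin{lemma}\label{lem-basic}
Let $Q(x,v)=R_x(v)-x-v$. There are constants $G,L\ge1$ and a bounded non-decreasing function $\varpi$ with $\lim_{\sigma\to0}\varpi(\sigma)=0$ such that, for $x,x'\in K$ and $\omega\in\Omega$:
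\begin{enumerate}[(i)]
\item $|g(x,\omega)|\le G$ and $|g(x',\omega)-g(x,\omega)|\le L|x'-x|$.
\item $F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+L|x'-x|^2$. Also, $\|\Hess F(x)\|\le L$ if $x$ is stationary.
\item If $v\in T_xM$, $v'\in T_{x'}M$ and $|v|,|v'|\le\sigma\le\kappa G$, then $|Q(x,v)|\le L|v|^2$ and
\[
|Q(x',v')-Q(x,v)|\le\varpi(\sigma)\big(\sigma|x'-x|+|v'-v|\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $|g|$ and $\Hess F$ follow from the assumptions and compactness. Extend $Q$ to $M\times\R^N$ as $Q(x,P_xv)$. This map is $C^2$, and $Q$ and $\partial_vQ$ vanish identically on $v=0$. Hence so do $\partial_xQ$ and $\partial_v\partial_xQ$. Uniformly near $K$, we get $Q=O(|v|^2)$, $\partial_vQ=O(|v|)$ and $\partial_xQ=o(|v|)$.

The remaining inequalities are now clear if $|x'-x|$ is bounded below, so let $x'$ be close to $x$. Integrating the bounds on $\partial_xQ$ and $\partial_vQ$ gives (iii). By the inverse function theorem, $x'=R_x(v)$ with $|v|\le2|x'-x|$. Then
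\[
\nabla f_{x,\omega}(v)=(dR_x|_v)^*g(x',\omega)=P_xg(x',\omega)+O(|v|)=g(x',\omega)+O(|v|),
\]
while $\nabla f_{x,\omega}(v)=g(x,\omega)+O(|v|)$ by the $R$-Lipschitz condition. This gives (i). The same condition gives $F(R_x(v))=F(x)+\langle\nabla F(x),v\rangle+O(|v|^2)$. Since $v=x'-x+O(|v|^2)$, (ii) follows.
\end{proof}

Since $S_t\le\beta+G^2t$ and $p\le1$, we have $\sum\eta_t=\infty$. For $0<h\le1$, define stopping times by $t_0=0$ and
\[
t_{j+1}=\min\Big\{t>t_j\ \Big|\ \sum_{i=t_j}^{t-1}\eta_i\ge h\Big\}.
\]
We call $[t_j,t_{j+1})$ the $j$th \emph{window of length $h$}. Note that $t_j\ge j$. If $\eta_{t_j}\le h$, then, over this window, $h\le\sum\eta_t\le2h$ and $\sum\eta_t^2\le2\eta_{t_j}$.

\begin{lemma}\label{lem-azuma}
Let $Y_t\in\R^N$ be $\cF_{t+1}$-measurable, with $\EE(Y_t|\cF_t)=0$ and $|Y_t|\le C\eta_t$. Then, on $\{\eta_{t_j}\le h\}$, every $\cF_{t_j}$-measurable $u>0$ satisfies
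\[
\PP\Big(\max_{t_j<t\le t_{j+1}}\Big|\sum_{i=t_j}^{t-1}Y_i\Big|>u\ \Big|\ \cF_{t_j}\Big)\le2N\exp\Big(-\frac{u^2}{4NC^2\eta_{t_j}}\Big).
\]
\end{lemma}

\begin{proof}
Apply the maximal Azuma--Hoeffding inequality to each coordinate. The bounds $C\eta_t$ are predictable, and their squares add up to at most $2C^2\eta_{t_j}$ over the window.
\end{proof}

For the next three lemmas, fix $k$ and numbers $0<a<b$. For a stationary point $w\in K$, let $A(w)=-\Hess F(w)\circ P_w$, a symmetric operator on $\R^N$. Let $Z=Z_{a,b,k}$ be the compact set of those $w$ for which $A(w)$ has no eigenvalue in $(a,b)$ and at least $k$ eigenvalues in $[b,\infty)$. Assume that $Z\neq\emptyset$. Let $\Pi(w)$ be the spectral projection of $A(w)$ for $[b,\infty)$. It is continuous on $Z$, has rank at least $k$, and has range in $T_wM$. Set
\[
\gamma=\frac{b-a}2,\quad \Theta=e^{2L},\quad C_0=\frac{2eGL\beta_0^{p-1}}{\alpha},\quad
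\theta=\frac{\gamma}{16C_0\Theta},\quad \delta=\min\Big\{\frac13,\frac{\gamma}{20\Theta}\Big\}.
\]
For two states $z=(x,S)$ and $z'=(x',S')$ in $\cX$, write
\[
d=x'-x,\qquad s=\log(S'/S),\qquad \Delta=|d|+\theta|s|.
\]
Let $d^+,s^+,\Delta^+$ be the same quantities for $\Phi_\omega(z)$ and $\Phi_\omega(z')$. Put $\eta=\eta(S)$, $v=-\eta(S)g(x,\omega)$, $v'=-\eta(S')g(x',\omega)$ and $\xi=v'-v-\int(v'-v)\,d\mu$.

\begin{lemma}\label{lem-step}
There is a $C_1$ such that, whenever $|s|\le1$,
\begin{equation}\label{eq-step}
|s^+|\le|s|+C_0\eta|d|,\qquad |v'-v|\le C_1\eta\Delta,\qquad \Delta^+\le(1+C_1\eta)\Delta .
\end{equation}
Moreover, for each $\delta'>0$ there is an $r_1>0$ such that, if in addition $w\in Z$ and $|x-w|,|x'-w|,\eta\le r_1$, then
\begin{align}
|\nabla F(x')-\nabla F(x)+A(w)d|&\le\delta'|d|,\label{eq-lin}\\
|d^+-(I+\eta A(w))d-\xi|&\le\delta'\eta\Delta.\label{eq-lin-step}
\end{align}
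\end{lemma}

\begin{proof}
Adding the same non-negative number to $S$ and $S'$ does not increase $|s|$. The two numbers actually added differ by at most $2GL|d|$. So $|s^+|\le|s|+2GL|d|/S'$. Since $1/S'\le e/S\le e\beta_0^{p-1}\eta/\alpha$, the first inequality follows.

Next, $|\eta(S')-\eta|\le2\eta|s|$ and
\begin{equation}\label{eq-v}
v'-v=-\eta\,(g(x',\omega)-g(x,\omega))-(\eta(S')-\eta)\,g(x',\omega).
\end{equation}
Thus $|v'-v|\le\eta(L|d|+2G|s|)$. By Lemma \ref{lem-basic}(iii), with $\sigma=G\max\{\eta,\eta(S')\}\le3G\eta$,
\begin{equation}\label{eq-d}
|d^+-d-(v'-v)|\le\varpi(\sigma)\big(3G\eta|d|+|v'-v|\big).
\end{equation}
This completes the proof of \eqref{eq-step}.

Compose $\nabla F$ with the nearest point projection onto $M$. The resulting map is $C^1$ on a neighborhood of $Z$ in $\R^N$. Its derivative at $w\in Z$ is $-A(w)$, because $\nabla F(w)=0$. So \eqref{eq-lin} holds for small $r_1$, uniformly in $w$. Integrating \eqref{eq-v} and using $|\nabla F(x')|\le Lr_1$, we get $\int(v'-v)\,d\mu=\eta A(w)d+o(\eta\Delta)$ as $r_1\to0$. The right side of \eqref{eq-d} is also $o(\eta\Delta)$. This proves \eqref{eq-lin-step}.
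\end{proof}

Given $\varrho,\iota>0$, let $\cA_z$ be the event that the chain started at $z$ satisfies
\begin{equation}\label{eq-trap}
\dist(x_t,Z)\le\varrho\quad\text{and}\quad\eta_t\log(t+2)\le\iota\qquad\text{for all }t\ge0.
\end{equation}
Here the chains from all starting states use the same samples. The next lemma is the heart of the proof.

\begin{lemma}\label{lem-pair}
There is an $r>0$ such that, for every sufficiently small $\varrho>0$ and every $q>0$, one can choose $\iota>0$ with the following property. If distinct $z,z'\in\cX$ and $w_0\in Z$ satisfy
\begin{equation}\label{eq-cone}
|x-w_0|\le2\varrho,\qquad\Delta\le r,\qquad |(I-\Pi(w_0))d|+\theta|s|\le|\Pi(w_0)d|,
\end{equation}
then $\PP(\cA_z\cap\cA_{z'})\le q$.
\end{lemma}

\begin{proof}
Let $\Gamma=e^{2C_1}$, and take $r_1$ from Lemma \ref{lem-step} for $\delta'=\min\{\delta/\Gamma,b/4\}$. Shrink it so that $\|\Pi(w)-\Pi(w')\|\le\delta$ for $w,w'\in Z$ with $|w-w'|\le r_1$. Set $r=\min\{\theta,r_1/2\}/\Gamma$, and require that
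\[
(5+2L)\varrho\le\frac{r_1}2,\qquad 8L\varrho\le br,\qquad
\frac{\iota}{\log2}\le\min\Big\{\frac1L,\ r_1,\ \frac{\varrho}{2LG^2}\Big\}.
\]
We may assume that $\eta_0\le\iota/\log2$, since otherwise $\cA_z$ is empty. Then every $\eta_t$ obeys this bound. Use windows of length $1$ for the chain started at $z$, and attach a subscript $t$ to the quantities of the pair $(z_t,z'_t)$ with the sample $\omega_t$.

Let $X_t=v_t-\EE(v_t|\cF_t)$. For $t$ in the $j$th window, let $Y_t=\xi_t/\Delta_{t_j}$ if $|s_t|\le1$ and $0<\Delta_t\le\Gamma\Delta_{t_j}$, and let $Y_t=0$ otherwise. Both are martingale differences, with $|X_t|\le2G\eta_t$ and $|Y_t|\le2C_1\Gamma\eta_t$. Call the $j$th window \emph{bad} if $\eta_{t_j}\le\iota/\log(j+2)$ and, within it, a partial sum of the $X_t$ has norm above $\varrho$ or a partial sum of the $Y_t$ has norm above $\delta$. By Lemma \ref{lem-azuma}, a bad window exists with probability at most $4N\sum_{j\ge0}(j+2)^{-c/\iota}$, where $c>0$ is independent of $z$, $z'$ and $\iota$. Choose $\iota$ so that this is at most $q$.

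It remains to show that every outcome in $\cA_z\cap\cA_{z'}$ has a bad window. Suppose that some outcome does not. Since $t_j\ge j$, the two bounds on the partial sums then hold in every window. For $j\ge1$, let $w_j\in Z$ be a point nearest to $x_{t_j}$. For $j\ge0$, put
\[
U_j=|\Pi(w_j)d_{t_j}|,\qquad V_j=|(I-\Pi(w_j))d_{t_j}|+\theta|s_{t_j}|.
\]
We prove by induction that
\begin{equation}\label{eq-ind}
\Delta_{t_j}\le r,\qquad V_j\le U_j,\qquad U_j\ge(1+\gamma)^jU_0>0.
\end{equation}
This is a contradiction, because $U_j\le\Delta_{t_j}$.

For $j=0$, \eqref{eq-ind} follows from \eqref{eq-cone}. Assume it for $j$, so that $\Delta_{t_j}\le2U_j$. Let $t_j\le t\le t_{j+1}$. Repeated use of \eqref{eq-step} gives
\[
\Delta_t\le\Gamma\Delta_{t_j}\le\min\{\theta,r_1/2\},
\]
which keeps $|s_t|\le1$ along the way. On $\cA_z$ we have $|\nabla F(x_i)|\le L\varrho$ for all $i$. Summing
\begin{equation}\label{eq-incr}
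x_{i+1}-x_i=-\eta_i\nabla F(x_i)+X_i+Q(x_i,v_i)
\end{equation}
yields $|x_t-w_j|\le2\varrho+2L\varrho+\varrho+2LG^2\eta_0\le(4+2L)\varrho$. Hence $x_t$, $x'_t$ and $w_{j+1}$ all lie within $r_1$ of $w_j$. By \eqref{eq-lin-step}, throughout the window,
\[
d_{t+1}=(I+\eta_tA(w_j))d_t+\Delta_{t_j}Y_t+e_t,\qquad|e_t|\le\delta\eta_t\Delta_{t_j}.
\]
The partial sums of the last two terms have norm at most $3\delta\Delta_{t_j}$. Let $\bar d_t=\prod_{i=t_j}^{t-1}(I+\eta_iA(w_j))\,d_{t_j}$. The discrete Gronwall inequality gives
\begin{equation}\label{eq-gron}
|d_t-\bar d_t|\le3\delta\Theta\Delta_{t_j}\le6\delta\Theta U_j,\qquad\text{and so}\qquad|d_t|\le4\Theta U_j .
\end{equation}

Let $\pi_a=\prod(1+a\eta_t)$ and $\pi_b=\prod(1+b\eta_t)$, with products over the window. Expanding them shows that $\pi_b-\pi_a\ge(b-a)\sum\eta_t\ge2\gamma$. The eigenvalues of $I+\eta_tA(w_j)$ are at least $1+b\eta_t$ on the range of $\Pi(w_j)$, and lie in $[0,1+a\eta_t]$ on its kernel. Using \eqref{eq-gron}, the bound $\|\Pi(w_{j+1})-\Pi(w_j)\|\le\delta$ and the first inequality of \eqref{eq-step}, we obtain
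\begin{align*}
U_{j+1}&\ge\pi_bU_j-10\delta\Theta U_j\ge(\pi_a+\gamma)U_j,\\
V_{j+1}&\le\pi_aV_j+10\delta\Theta U_j+8\theta C_0\Theta U_j\le(\pi_a+\gamma)U_j .
\end{align*}
This proves the last two parts of \eqref{eq-ind} for $j+1$.

Finally, let $t=t_{j+1}$. Both $x_t$ and $x'_t$ are within $\varrho$ of $Z$ and within $r_1$ of $w_{j+1}$. By \eqref{eq-lin},
\[
2L\varrho\ge|\nabla F(x'_t)-\nabla F(x_t)|\ge bU_{j+1}-\tfrac b4|d_t|\ge\tfrac b2U_{j+1}.
\]
Therefore $\Delta_t\le2U_{j+1}\le8L\varrho/b\le r$, which closes the induction.
\end{proof}

Call a compact set $Y\subset\R^{N+1}$ an \emph{$\ell$-piece} if there is a $C$ such that, for $0<u\le1$, every $u$-separated subset of $Y$ has at most $Cu^{-\ell}$ points. An $\ell$-piece has finite $\ell$-dimensional Hausdorff measure. Call a set \emph{$\ell$-small} if countably many $\ell$-pieces cover it.

\begin{lemma}\label{lem-small}
Let $\varrho$ be sufficiently small, and let $q$ and $\iota$ be as in Lemma \ref{lem-pair}. Then $\cN=\{z\in\cX\mid\PP(\cA_z)>2q\}$ is $(m+1-k)$-small.
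\end{lemma}

\begin{proof}
Since $g$ is continuous in $x$, all the $\cA_z$ belong to the $\sigma$-algebra generated by the variables $g(y,\omega_t)$, where $t\ge0$ and $y$ runs through a countable dense subset of $K$. A countably generated $\sigma$-algebra is separable for the pseudometric $\PP(\cA\triangle\cA')$. So $\cN$ splits into countably many parts, in each of which any two states satisfy
\[
\PP(\cA_z\triangle\cA_{z'})\le q\qquad\text{and}\qquad\Delta\le\min\{r,\varrho\}.
\]
Fix one part. It is bounded. Its events $\cA_z$ are non-empty, so there is a $w\in Z$ with $|x-w|\le2\varrho$ for all its states. Distinct states in it satisfy $\PP(\cA_z\cap\cA_{z'})>q$. By Lemma \ref{lem-pair}, they satisfy $|\Pi(w)d|<|(I-\Pi(w))d|+\theta|s|$. For small $\varrho$, we also have $|(I-P_w)d|\le|d|/4$. Thus
\[
|d|\le2|(I-\Pi(w))d|+\theta|s|\le2|(P_w-\Pi(w))d|+\tfrac12|d|+\theta|s|.
\]
So the map $(x,S)\mapsto((P_w-\Pi(w))x,\log S)$ is injective on the closure of the part and has a Lipschitz inverse. Its image is a bounded subset of a vector space of dimension at most $m+1-k$. Hence this closure is an $(m+1-k)$-piece.
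\end{proof}

\begin{lemma}\label{lem-pull}
There is a $\beta_*\ge\beta_0$ such that, for every $\ell$-piece $Y$ and every $T\ge0$, the set
\[
\{z_0\in K\times[\beta_*,\infty)\mid\PP(z_T\in Y)>0\}
\]
is $\ell$-small. Under the assumptions of Theorem \ref{thm-main}(d), this holds for $\ell=m$ with $\beta_*=\beta_0$.
\end{lemma}

\begin{proof}
The map $\Phi_\omega$ is the sum of the shear $(x,S)\mapsto(x,S+|g(x,\omega)|^2)$ and the map $(x,S)\mapsto(v+Q(x,v),0)$. The inverse of the shear has Lipschitz constant at most $1+2GL$. For $\beta_*\ge1$, Lemma \ref{lem-basic} shows that the second map has Lipschitz constant $O(\eta(\beta_*))$ on $K\times[\beta_*,\infty)$. So, for large $\beta_*$, there is a $c\in(0,1]$ such that $|\Phi_\omega(z')-\Phi_\omega(z)|\ge c|z'-z|$ on this invariant set for all $\omega$.

Let $W$ be a finite $u$-separated set of initial states with $\PP(z_T\in Y)>1/n$. The expected number of them that lie in $Y$ at time $T$ is at least $|W|/n$. Their images are $c^Tu$-separated, so this number never exceeds $C(c^Tu)^{-\ell}$. Hence $|W|\le nC(c^Tu)^{-\ell}$. Taking the union over $n$ proves the first claim.

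In the analytic case, $\Phi_\omega$ is an analytic self-map of $M\times(0,\infty)$. For fixed $x$, its differential tends to that of the shear as $S\to\infty$. So its Jacobian determinant does not vanish identically on any component, and has finite order at each zero. In a chart, each zero therefore lies in the regular zero set of the determinant or of one of its partial derivatives. Thus the critical set is covered by countably many hypersurfaces and is $m$-small. The complement is covered by countably many compact sets on which $\Phi_\omega$ has a Lipschitz inverse. It follows that preimages of $m$-small sets under $\Phi_\omega$ are $m$-small. There are finitely many words $(\omega_0,\dots,\omega_{T-1})$, so the second claim follows.
\end{proof}

The last lemma supplies the first-order information needed for part (c). It adapts known arguments to \eqref{eq-alg}: see \cite{Ben} for (ii), and \cite{Tad,QMM} for (iii).

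\begin{lemma}\label{lem-first}
For each initial state in $\cX$, the following hold almost surely on $\cG$.
\begin{enumerate}[(i)]
\item $\eta_t=O(t^{-p})$.
\item If $F$ takes finitely many values at the stationary points in $\Lambda$, then $F(x_t)$ converges and all points of $\Lambda$ are stationary.
\item If $M$ and $F$ are real analytic and $p>\frac23$, then $\{x_t\}$ converges.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\int|g(x,\omega)|^2d\mu$ is continuous, and on $\cG$ it is positive on the compact set $\Lambda$. The strong law for bounded martingale differences gives $\liminf S_t/t>0$.

(ii) Use windows of length $h=1/(80L)$. Put $y_j=x_{t_j}$ and $n_j=|\nabla F(y_j)|$. Let $e_j$ be $2LG^2\eta_{t_j}$ plus the largest norm of a partial sum of $X_t=v_t-\EE(v_t|\cF_t)$ in the $j$th window. By (i), Lemma \ref{lem-azuma} and the Borel--Cantelli lemma,
\begin{equation}\label{eq-e}
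e_j=O(\eta_{t_j}^{1/2}\log j)\to0 .
\end{equation}
Let $j$ be large, and let $D_j=\max_{t_j\le t\le t_{j+1}}|x_t-y_j|$. By \eqref{eq-incr}, $D_j\le2h(n_j+LD_j)+e_j$. So $D_j\le4hn_j+2e_j$. Also, for some $h_j\in[h,2h]$,
\[
|y_{j+1}-y_j+h_j\nabla F(y_j)|\le2hLD_j+e_j\le8h^2Ln_j+2e_j.
\]
Lemma \ref{lem-basic}(ii) now gives constants $c,C>0$ with
\begin{equation}\label{eq-desc}
F(y_{j+1})-F(y_j)\le-h(1-40hL)n_j^2+2n_je_j+8Le_j^2\le-cn_j^2+Ce_j^2 .
\end{equation}
Suppose that $\liminf F(y_j)<u<\limsup F(y_j)$. Then $F(y_j)\le u<F(y_{j+1})$ infinitely often. Along these $j$, \eqref{eq-desc} forces $n_j\to0$ and $F(y_j)\to u$. So $u$ is the value of $F$ at a stationary point in $\Lambda$. This cannot hold for a whole interval of $u$. Hence $F(y_j)$ has a limit $F_\infty$. Then $n_j\to0$ by \eqref{eq-desc}, and $D_j\to0$. This proves (ii).

(iii) By the \L ojasiewicz inequality \cite{Loj}, near each point $w$ we have $|F-F(w)|^\vartheta\le C'|\nabla F|$ for some $\vartheta\in(0,1)$ and $C'>0$. In particular, $F$ is locally constant on its stationary set, so (ii) applies. By compactness, $|F-F_\infty|^\vartheta\le C'|\nabla F|$ near $\Lambda$, and we may take $\vartheta$ as close to $1$ as we wish.

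For $p<1$, we have $hj\le\sum_{t<t_j}\eta_t=O(t_j^{1-p})$, so $\eta_{t_j}=O(j^{-p/(1-p)})$. For $p=1$, $\eta_{t_j}$ decays exponentially. Since $p>\frac23$, \eqref{eq-e} gives a $\nu>1$ with $e_j\le j^{-\nu}$ for large $j$. Take $\vartheta\ge\nu/(2\nu-1)$ and put
\[
W_j=F(y_j)-F_\infty+(C+c)\sum_{i\ge j}i^{-2\nu}.
\]
For large $j$, $W_j-W_{j+1}\ge c(n_j^2+j^{-2\nu})$, so $W_j$ decreases to $0$. Moreover, $W_j^\vartheta=O(n_j+j^{-\nu})$. By concavity,
\[
W_j^{1-\vartheta}-W_{j+1}^{1-\vartheta}\ge(1-\vartheta)W_j^{-\vartheta}(W_j-W_{j+1})\ge c'(n_j+j^{-\nu})
\]
for some $c'>0$. Thus $\sum n_j<\infty$ and $\sum D_j<\infty$, and $\{x_t\}$ converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Take $\beta_*$ from Lemma \ref{lem-pull}. By compactness, each $k$-saddle set in $K$ lies in some $Z=Z_{a,b,k}$ with rational $a$ and $b$. Let $\mathcal H$ be the event that $\dist(x_t,Z)\to0$ and $\eta_t\log t\to0$. By Lemma \ref{lem-first}(i), part (a) follows once we show, for each such $Z$, that $\PP(\mathcal H)=0$ outside an $(m+1-k)$-small set of initial states.

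Fix a small $\varrho$. For each $q=1/n$, choose $\iota$ by Lemma \ref{lem-pair}, and cover the set $\cN$ of Lemma \ref{lem-small} by countably many $(m+1-k)$-pieces. By Lemma \ref{lem-pull}, outside an $(m+1-k)$-small set of initial states with $\beta\ge\beta_*$, the chain almost surely never visits any of these pieces, for any $n$. Take such an initial state and fix $n$. By the Markov property, for each $T$, the shifted chain $\{z_{T+t}\}_{t\ge0}$ satisfies \eqref{eq-trap} with probability at most $2/n$. On $\mathcal H$, it satisfies \eqref{eq-trap} for all large $T$. Fatou's lemma gives $\PP(\mathcal H)\le2/n$. Since $n$ is arbitrary, (a) holds.

On $M\times\{\beta\}$, the $m$-dimensional Hausdorff measure is the Riemannian volume. An $m$-piece has finite measure, so only countably many of these disjoint slices meet it in positive volume. An $(m-1)$-piece meets every slice in volume zero. This proves (b). Part (d) follows in the same way from the second claim of Lemma \ref{lem-pull}.

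For (c), note that $\Lambda$ is almost surely not a $1$-saddle set on $\cG$. If $\{x_t\}$ converges, its limit is stationary by Lemma \ref{lem-first}(ii), and hence second-order stationary. Together with Lemma \ref{lem-first}(iii), this also settles the analytic case.

Now let $F$ be Morse--Bott. It is locally constant on its stationary set, so $\Lambda$ consists of stationary points by Lemma \ref{lem-first}(ii). Since $|x_{t+1}-x_t|\to0$, $\Lambda$ is connected. The nullity of $\Hess F$ is locally constant on $\Lambda$, so the number of negative eigenvalues is constant there. If it were positive, the negative eigenvalues would be bounded away from $0$, and $\Lambda$ would be a $1$-saddle set. So, along $\Lambda$, the Hessian is positive definite normal to the stationary manifold. Therefore each point of $\Lambda$ is a local minimizer.
\end{proof}

\section{Sharpness of the Theorem}\label{sec-sharp}

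Both examples below live on a flat torus $M=(\R/30\mathbb Z)^m$, with $R_x(v)=x+v$, $K=M$ and two equally likely samples $\omega=\pm1$. We specify $f$ on $[-10,10]^m$ and extend it smoothly. The constants $\alpha>0$ and $p\in(0,1]$ are arbitrary.

\subsection{The Exceptional Values of $\beta$}

\begin{proposition}
There is a $\kappa_0>0$ with the following property. Let $\mathcal B$ be any countable set of numbers $\beta\ge1$ with $\eta(\beta)\le\kappa_0$. Then there is a $C^\infty$ random function on the $3$-torus such that, for each $\beta\in\mathcal B$ and each $x_0$ in a non-empty open set depending on $\beta$, $\{x_t\}$ converges almost surely to a strict saddle that is not an interpolation point.
\end{proposition}

\begin{proof}
Use coordinates $(u,y,w)$. Fix smooth functions of $u$ as follows:
\begin{itemize}
\item $\phi=0$ for $u\le2$, $\phi'<0$ on $(2,5)$, and $\phi'(u)=u-5$ for $u\ge4$;
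\item $\lambda=1$ for $u\le3$, and $\lambda=-1$ for $u\ge4$;
\item $\chi'\ge0$, $\chi'=1$ on $[-1,3]$, and $\chi=0$ for $u\ge4$;
\item $\zeta$ is supported in $[4,6]$, and $\zeta'(5)\ne0$.
\end{itemize}
Choose $\kappa_0\le\frac18$ with $\kappa_0(|\phi'|+|\chi'|+|\zeta'|)\le1$ on $[-10,10]$. Let $f_0=\phi(u)+\frac12\lambda(u)y^2+\omega\zeta(u)$.

Fix one $\beta\in\mathcal B$ and an integer $\ell\ge2$. We construct a smooth function $H(u,y)$, vanishing for $u\ge4$ and arbitrarily small in $C^\ell$, such that the conclusion holds in the $(u,y)$-plane for $f_0+H$ and this $\beta$. That suffices. Indeed, enumerate $\mathcal B=\{\beta_1,\beta_2,\dots\}$. Take bump functions $c_j(w)$ with disjoint supports in $(0,1)$, each equal to $1$ on an open interval. Choose $H_j$ for $\beta_j$ with $\|c_jH_j\|_{C^{j+1}}\le2^{-j}$. Then $f=f_0+\sum c_jH_j$ is smooth, and $w$ never moves if it starts in one of these intervals.

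\emph{Step 1: a long contraction.} Let $b\in(0,1)$ be small and $n=\lfloor1/b\rfloor$. Define
\[
T_k(y,S)=\big(y-\eta(S)(y+k),\ S+(y+k)^2+b^2\big).
\]
This is the update of $(y,S)$ when the gradient is $(-b,y+k)$. For $t\le n$, view $(y_t,S_t)=T_0^t(y_0,\beta)$ as functions of $y_0$. The estimates below are at $y_0=1$, with constants independent of $b$.

Since $\eta_ty_t^2\le y_t^2-y_{t+1}^2$, we have $\int_\beta^{S_n}\eta(S)\,dS\le\sum_{t<n}\eta_t(y_t^2+b^2)\le2$. So $S_t\le\bar S$ and $0<y_t\le\vartheta^t$, for a constant $\bar S$ and $\vartheta=1-\eta(\bar S)$. For every $i\ge1$, we claim that
\begin{equation}\label{eq-jets}
S_t^{(i)}=O(1),\qquad y_t^{(i)}=O((1+t)^i\vartheta^t).
\end{equation}
Assume this for lower orders, and let $M_t=1+\max_{t'\le t}|S_{t'}^{(i)}|$. Differentiating $y_t=y_0\exp\sum_{t'<t}\log(1-\eta(S_{t'}))$ shows that $|y_t^{(i)}|+|(y_t^2)^{(i)}|\le C(1+t)^i\vartheta^tM_t$. Hence $M_{t+1}\le(1+C(1+t)^i\vartheta^t)M_t$, and \eqref{eq-jets} follows. Since $1-\eta(S)$ is positive and increasing, induction also gives $y_t'\ge0$ and $S_t'\ge S_1'=2$ for $t\ge1$.

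\emph{Step 2: small corrections.} Let $J$ be the Taylor polynomial of degree $\ell-1$ at $y_0=1$ of the first component of $T_{k_\ell}\circ\dots\circ T_{k_1}(y_n,S_n)$. It is a smooth function of $k=(k_1,\dots,k_\ell)$, of $b$, and of the Taylor coefficients of $y_n$ and $S_n$. It vanishes when $k$ and the coefficients of $y_n$ vanish. If moreover $b=0$, then $\partial J/\partial k_i$ is the Taylor polynomial of
\[
-\eta(S_n)\,(1-\eta(S_n))^{\ell-i}.
\]
These $\ell$ polynomials are linearly independent, because $\eta(S_n)$ is positive and has non-zero derivative in $y_0$. By Step 1, the coefficients of $S_n$ stay in a compact set on which this holds. So, for small $b$, the implicit function theorem gives $k=O(n^\ell\vartheta^n)$ with $J=0$.

Let $\Psi(y_0,q)$ be the first component of
\[
T_{k_\ell}\circ\dots\circ T_{k_1}\circ T_0^{n-1}\big(y_0-\eta(\beta)q,\ \beta+q^2+b^2\big).
\]
Then $\Psi(y_0,y_0)=O(|y_0-1|^\ell)$. The innermost map has Jacobian determinant $2q$. That of $T_k$ is $1-\eta-2p\eta(y+k)^2/S$, which is positive along the orbit of $(y_0,q)=(1,1)$, since $|y+k|\le1$ there. So $\nabla\Psi(1,1)\ne0$. As $\Psi_{y_0}+\Psi_q=0$ at $(1,1)$, we get $\Psi_q(1,1)\ne0$. Thus there is a smooth function $q(y_0)=y_0+O(|y_0-1|^\ell)$ with $\Psi(y_0,q(y_0))=0$ near $y_0=1$.

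\emph{Step 3: the perturbation.} Along the orbit of $(1,1)$, put $u_t=b\sum_{i<t}\eta_i$ for $t\le n+\ell$. For small $b$, these points lie in $[0,1]$ and are at least $b\,\eta(\bar S+1)$ apart. Choose a smooth function $\mathsf k(u)$ that equals $k_i$ near $u_{n+i-1}$ for $1\le i\le\ell$, and is supported within a third of this spacing from those points. It can be chosen with $C^\ell$ norm $O(n^{2\ell}\vartheta^n)$, which tends to $0$ with $b$.

Let $H_0$ be $\int_1^y(q(s)-s)\,ds$, multiplied by a cutoff that equals $1$ near $(u,y)=(0,1)$ and is supported in the disc of radius $\varrho<u_1/2$ about this point. The integral is $O(|y-1|^{\ell+1})$, so $\|H_0\|_{C^\ell}=O(\varrho)$ for fixed $b$. Hence
\[
H=-b\chi(u)+\mathsf k(u)y+H_0(u,y)
\]
can be made arbitrarily small in $C^\ell$.

For every initial point close to $(0,1)$, the successive gradients of $f_0+H$ are $(-b,q(y_0))$, then $(-b,y_t)$ for $1\le t<n$, and then $(-b,y_t+k_i)$ for $t=n+i-1$. So $y_{n+\ell}=\Psi(y_0,q(y_0))=0$, and $u_{n+\ell}$ lies to the right of the support of $\mathsf k$. On the line $y=0$, the steps in $u$ have length at most $1$, point right for $u<4$, and point left for $u>6$. Thus the iterates remain in $[u_{n+\ell},7]\times\{0\}$. The only stationary point there is $(5,0)$. It has Hessian $\mathrm{diag}(1,-1)$ and is not an interpolation point. By Lemma \ref{lem-first}(ii), the iterates converge to it almost surely.
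\end{proof}

\subsection{Interpolation Points}
Near an interpolation point, $\eta_t$ need not tend to $0$. Multiplicative noise can then stabilize a saddle, as observed for constant learning rates in \cite{ZLSU}. The following example works for all large $\beta$ at once.

\begin{proposition}
On the $2$-torus, let $f(y,w,\omega)=\frac12(\omega-w^2)y^2$. For every $\beta$ with $\eta(\beta)\le\frac12$, there is a non-empty open set of initial points from which $\{x_t\}$ converges to a strict saddle with probability at least $\frac12$.
\end{proposition}

\begin{proof}
The updates are $y_{t+1}=(1+\eta_tw_t^2-\eta_t\omega_t)y_t$ and $w_{t+1}=(1+\eta_ty_t^2)w_t$. Take $0<w_0^2<\eta_0/64$. Let $\tau$ be the first time at which $|y_t|>1$, $w_t^2>\eta_0/32$ or $\eta_t<\eta_0/2$. For $t<\tau$, the number $c=1+\eta_tw_t^2$ lies in $[1,1+\eta_t^2/16]$, and
\[
\Big(\frac{\sqrt{c-\eta_t}+\sqrt{c+\eta_t}}2\Big)^2\le c-\frac{\eta_t^2}{4c}\le1-\frac{\eta_0^2}{64}=:\vartheta^2 .
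\]
So $\EE(|y_t|^{1/2}\mathbf 1_{t\le\tau})\le\vartheta^t|y_0|^{1/2}$. With probability at least $\frac12$, we therefore have $\sum_{t\le\tau}|y_t|^{1/2}\le2|y_0|^{1/2}/(1-\vartheta)$. Before time $\tau$, the increments of $S_t$ and of $\log|w_t|$ lie in $[0,5y_t^2]$. For small $|y_0|$, this event thus forces $\tau=\infty$, $y_t\to0$ and $w_t\to w_\infty\ne0$. The point $(0,w_\infty)$ is a strict saddle of $F=-\frac12w^2y^2$.
\end{proof}

\section{An Application: Weighted Low-Rank Approximation}\label{sec-app}

Let $[a_{i,j}]\in\R^{n_1\times n_2}$, let the weights $w_{i,j}\ge0$ have sum $1$, and let $\lambda>0$. For a rank bound $r\le\min\{n_1,n_2\}$, \cite[Problem 3.3]{YXW} asks to minimize
\[
F(U,\mathbf x,V)=\sum_{i,j}w_{i,j}(a_{i,j}-p_{i,j})^2+\lambda|\mathbf x|^2,\qquad [p_{i,j}]=U\,\mathrm{diag}(\mathbf x)V^T,
\]
over $M=V_r(\R^{n_1})\times\R^r\times V_r(\R^{n_2})$, where $V_r$ denotes a Stiefel manifold. The sample space is $\Omega=\{(i,j)\mid w_{i,j}>0\}$, with probabilities $w_{i,j}$, and $f=(a_{i,j}-p_{i,j})^2+\lambda|\mathbf x|^2$. Algorithm 3.20 of \cite{YXW} is \eqref{eq-alg} for this $f$, with the QR retraction on the Stiefel factors. All these data are real analytic. By \cite[Proposition 3.19]{YXW}, if $0<\kappa<\lambda/(4r+2\lambda^2)$, then $|\mathbf x|^2$ is a $\kappa$-confinement for every sufficiently large level $\rho_1$.

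\begin{lemma}\label{lem-interp}
Assume that more than $r$ rows contain a positive weight. Then $\mathbf x=0$ at every interpolation point.
\end{lemma}

\begin{proof}
Suppose that the coordinate $x_l$ of $\mathbf x$ is non-zero at an interpolation point. For each $(i,j)\in\Omega$, the equation $\partial f/\partial x_l=0$ reads $(a_{i,j}-p_{i,j})u_{i,l}v_{j,l}=\lambda x_l\ne0$. The part of the $U$-gradient orthogonal to the columns of $U$ has $l$th column $-2(a_{i,j}-p_{i,j})x_lv_{j,l}(I-UU^T)e_i$. This vanishes, so $e_i$ lies in the column space of $U$. That cannot hold for more than $r$ values of $i$.
\end{proof}

\begin{proposition}
Assume that more than $r$ rows contain a positive weight, and that $0<\kappa<\lambda/(4r+2\lambda^2)$. Fix $\alpha>0$ and $-\frac12<\ve\le\frac12$. For all but countably many $\beta$ with $\alpha/\beta^{\frac12+\ve}\le\kappa$, and for almost every initial point in $M$, the following hold almost surely.
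\begin{enumerate}
\item If the iterates converge to a point with $\mathbf x\ne0$, then this point is second-order stationary.
\item If $\ve>\frac16$, then either the iterates converge to a second-order stationary point, or $U_t\,\mathrm{diag}(\mathbf x_t)V_t^T$ converges to the zero matrix.
\end{enumerate}
\end{proposition}

\begin{proof}
Exhaust $M$ by countably many $\kappa$-invariant sets $\{|\mathbf x|^2\le\rho_1\}$, and apply Theorem \ref{thm-main}(b)--(d) to each. With Lemma \ref{lem-interp}, this proves (1), and it proves (2) on the event $\cG$.

Now let $\ve>\frac16$, and suppose that $\Lambda$ contains an interpolation point. By \cite[Theorem 2.7]{YXW}, $\Lambda$ almost surely consists of stationary points. We have $\eta_t|g(x_t,\omega_t)|\to0$ whether or not $S_t$ is bounded, so $\Lambda$ is connected. The analytic function $F$ is therefore constant on $\Lambda$. By Lemma \ref{lem-interp}, its value there is $\sum w_{i,j}a_{i,j}^2$. At any stationary point, the identity $\langle\mathbf x,\nabla_{\mathbf x}F\rangle=0$ gives
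\[
F=\sum w_{i,j}a_{i,j}^2-\sum w_{i,j}p_{i,j}^2-\lambda|\mathbf x|^2 .
\]
Hence $\mathbf x=0$ on all of $\Lambda$, that is, $\mathbf x_t\to0$.
\end{proof}

At an interpolation point with $\mathbf x=0$, we have $a_{i,j}u_{i,l}v_{j,l}=0$ for all $(i,j)\in\Omega$. So there are no interpolation points if, in addition, all weights are positive and all $a_{i,j}\ne0$. In that case, the first alternative in (2) holds almost surely.

\end{document}
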